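# ESTIMATING THE GEOMETRY BEHIND A GIBBS STATE: A SURFACE FROM THE WORD OF ONE GEODESIC

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

A random geodesic of length $T$ on a closed negatively curved surface spells a word in the fundamental group. From this word alone we construct an estimator of the whole Riemannian metric. Although the parameter is infinite-dimensional, the error has order $T^{-1/2}$, and it is asymptotically Gaussian in the Hölder space $C^\alpha$ for every $\alpha<1/2$. No estimator has a faster rate, and none attains this rate for $\alpha>1/2$.

Key Words and Phrases: Gibbs state, geodesic flow, marked length spectrum, sieve estimator, parametric rate

Running Title: Estimating a Surface from One Geodesic

## 1. Introduction and Background

Let $M$ be a closed oriented surface of genus at least two, with universal cover $\tilde M$, deck group $\Gamma$ and a fundamental polygon $\mathcal D$. Let $g$ be a smooth metric on $M$ of area one and curvature $K\le -a^2<0$. Choose a point $x_0\in\mathcal D$ and a direction at $x_0$ uniformly at random, and follow the geodesic for time $T$ to a point $x_T$. Define $\gamma_T\in\Gamma$ by
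$$x_T\in\gamma_T\mathcal D. \tag{1.1}$$
Thus $\gamma_T$ is the product of the side pairings met by the geodesic. It is a word of length comparable to $T$ in a finite alphabet, and it records no lengths, angles or times.

Symbol sequences of geodesics are a classical source of one-dimensional Gibbs states (see Theorem 1.2). Ji [16] estimated a general Hölder potential from $n$ symbols. He removed the ambiguity due to homology by a normalization, used a step-length $[c\log n]$, and obtained sup-norm rates $n^{-\lambda}$ with $\lambda<1/2$. For a Gibbs state of dynamical origin, however, the potential stands in for the system that produced it. Here we estimate the system itself: **$g$ is unknown and only $\gamma_T$ is observed.**

We show that, after a normalization, $g$ can be estimated uniformly on $M$ at the rate of a finite-dimensional parameter (Theorem 2.3). In particular, one word gives all lengths of closed geodesics and all Laplace eigenvalues simultaneously, with relative error $O_P(T^{-1/2})$. The rate and the Hölder threshold $1/2$ are optimal (Theorem 6.1).

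Identifiability rests on the rigidity theorem of Otal [19] and Croke [7]. Quantitative versions of that theorem are due to Guillarmou and Lefeuvre [12], Guillarmou, Knieper and Lefeuvre [11], and Butt [6]. They take lengths as data, and in uniform norms they give continuity or Hölder bounds. In constant curvature, where the parameter is finite-dimensional, the hyperbolic metric minimizing the length of a random geodesic is known to be consistent; see Bonahon [3] and Aougab and Souto [1]. Battista and Souto [2] study what the crossings and crossing times of an infinite random geodesic reveal about a hyperbolic surface. We know of no earlier rate for estimating a metric of variable curvature from (1.1).

Our estimator is a critical point of a length-area criterion. The population version of the criterion involves the geodesic stretch of Croke and Fathi [8]. Within a conformal class the true metric is extremal, by the length-area argument used by Katok [17]. Over all metrics the criterion need not be convex, and the main work is to invert its Hessian. The Hessian has order $1$ and the covariance of the gradient has order $-1$. The error therefore has a covariance of order $-3$, which on a surface gives Hölder regularity just below $1/2$.

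We now collect the facts to be used. Constants $C$ may depend on $g$. Functions on $M$ are also regarded as functions on the unit tangent bundle $\pi:SM\to M$.

(1) **Geodesic flow:** Let $\phi_t$ be the geodesic flow, $\mu$ the Liouville probability measure, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ the inner product and norm of $L^2(\mu)$. Let $X$ generate $\phi_t$, let $V$ generate the rotation of the fibres, and put $H=[V,X]$. These fields preserve $\mu$, and
$$[V,H]=-X,\qquad [X,H]=KV. \tag{1.2}$$
A distribution $w$ on $SM$ is a sum of *modes* $w_k$ with $Vw_k=ikw_k$. Following Guillemin and Kazhdan [14], write $X=\eta_++\eta_-$ with $\eta_\pm=(X\mp iH)/2$. Then $\eta_\pm$ is elliptic from mode $k$ to mode $k\pm1$, $\eta_+^*=-\eta_-$, and
$$\|\eta_+w_k\|^2=\|\eta_-w_k\|^2+\tfrac k2\langle |K|w_k,w_k\rangle. \tag{1.3}$$
The kernel of $\eta_-$ in mode $2$ is the space $\mathcal Q$ of holomorphic quadratic differentials.

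(2) **Jacobi fields:** Along a geodesic let $J''+KJ=0$, $J(0)=0$, $J'(0)=1$, and put $\kappa=J'/J\ge a$. Write $J(x,y)$ for the terminal value along the geodesic from $x$ to $y$. The area element in polar coordinates is $J\,dt\,dv$.

Let $r_+\ge a$ and $r_-\le-a$ be the unstable and stable solutions of $Xr+r^2+K=0$. Then $\kappa-r_+=O(e^{-at})$ for $t\ge1$, and
$$b:=1/(r_+-r_-)\quad\text{satisfies}\quad Xb=2r_+b-1. \tag{1.4}$$

**Theorem 1.1.** *The functions $r_\pm$ belong to $C^\rho(SM)$ for every $\rho<2$.*

This is the regularity of the weak stable and unstable bundles proved by Hurder and Katok [15].

The Green operator $G=(-X^2-K)^{-1}$ is bounded and positive on $L^2(\mu)$, and commutes with $v\mapsto-v$. It is given by $G\psi(v)=\int_{\mathbb R}G(v,t)\psi(\phi_tv)\,dt$, where $G(v,-t)=G(-v,t)$ and, for $t>0$,
$$G(v,t)=b(v)\exp\int_0^t r_-(\phi_{t'}v)\,dt'=\frac{b(v)}{J(t)\,(\kappa(t)-r_-(\phi_tv))}. \tag{1.5}$$
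The second equality expresses the constancy of a Wronskian. If $\|\psi\|_{C^1}\le1$, the function $v\mapsto G(v,t)\psi(\phi_tv)$ is $O(e^{-a|t|})$ and has Lipschitz constant $O(e^{C|t|})$. Hence $G:C^1\to C^\beta$ is bounded for some $\beta>0$. If $G_T$ is the Dirichlet Green operator on an orbit segment $[0,T]$, the maximum principle gives
$$|G_T\psi-G\psi|(t)\le C\|\psi\|_\infty e^{-a\min(t,T-t)}. \tag{1.6}$$

(3) **Gibbs states:** Put $S_T\psi=\int_0^T\psi\circ\phi_t\,dt$.

**Theorem 1.2.** *The flow $(\phi_t,\mu)$ is the image, under a Hölder map, of a suspension with positive Hölder roof function over a Gibbs state $\nu$ on a mixing subshift of finite type. For every $\beta\in(0,1)$ there are $C,c_1>0$ with*
$$|\mathrm{Cov}(\psi,\psi'\circ\phi_t)|\le Ce^{-c_1|t|}\|\psi\|_{C^\beta}\|\psi'\|_{C^\beta}.$$
*For Hölder $\psi$, the variable $T^{-1/2}(S_T\psi-T\mu(\psi))$ is asymptotically centred normal with variance*
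$$\mathrm{sd}^2(\psi)=\int_{\mathbb R}\mathrm{Cov}(\psi,\psi\circ\phi_t)\,dt.$$

The three statements are proved in [5], in [9, 18], and in [21]. Note that $\mathrm{sd}$ is a seminorm.

(4) **Marked length spectrum:** Let $\ell_g(\mathfrak c)$ be the length of the closed geodesic in the nontrivial free homotopy class $\mathfrak c$.

**Theorem 1.3.** *If two negatively curved $C^4$ metrics on $M$ have the same function $\ell$, then they are isometric by a map isotopic to the identity.*

See [19, 7], and [13, Remark 3.9] for the stated regularity.

## 2. Construction of an Estimator for $g$ under Normalization Constraints

An isotopy of $g$ amounts to a change of $\mathcal D$, and a rescaling amounts to a change of $T$. These operations play the part that homology plays for potentials, and we remove them first.

Let $m=6(\text{genus}-1)$. Fix a smooth family of hyperbolic metrics $\bar g_\tau$, $\tau\in\mathbb R^m$, which parametrizes Teichmüller space diffeomorphically [23]. For $\theta=(\tau,u)$, with $u$ a function on $M$, put
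$$g_\theta=e^{2u}\bar g_\tau .$$
Let $\mathcal G$ be the set of smooth $g_\theta$ of area one and negative curvature, with the $C^\infty$ topology.

**Lemma 2.1.** *Up to isotopy and scale, every smooth negatively curved metric equals exactly one element of $\mathcal G$.*

Proof. Existence is the uniformization theorem. An isometry isotopic to the identity between $g_\theta$ and $g_{\theta'}$ is conformal, so $\tau=\tau'$. It is then a conformal automorphism isotopic to the identity, hence the identity. ∎

The uniqueness argument also applies when $u$ is only $C^4$.

Let $\bar\Delta$ be the Laplacian of $\bar g_0$. On $\mathbb H^0=\mathbb R^m\oplus L^2(\bar g_0)$, with inner product $(\cdot,\cdot)$, put $\Omega=I\oplus(1-\bar\Delta)^{1/2}$. Let $\mathbb H^t$ be the Sobolev space with norm $\|\theta\|_t=\|\Omega^t\theta\|_0$. The same symbol denotes the norm of $H^t(M)$. Let $P_\Lambda$ be the spectral projection of $\Omega$ on $[1,\Lambda]$, and $E_\Lambda$ its finite-dimensional range.

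Fix $o\in\tilde M$ and a word length $|\cdot|$ on $\Gamma$. For $\gamma\ne1$ define
$$\Phi_\gamma(\theta)=\tfrac12\,\mathrm{area}(g_\theta)-\log d_{g_\theta}(o,\gamma o). \tag{2.1}$$
This function is smooth where $g_\theta$ is negatively curved. Adding a constant to $u$ shows that its critical points on $E_\Lambda$ have area one.

To choose among critical points, fix functions $\psi_j$ on the bundle of tangent directions of $M$, with $\|\psi_j\|_{C^1}\le1$ and with dense span in the continuous functions. Let $\mu_\theta$ be the Liouville probability measure of $g_\theta$. Let $\mu_{\theta,\gamma}$ be the normalized arclength measure on the tangent directions of the $g_\theta$-geodesic from $o$ to $\gamma o$, projected to $M$. Set
$$\mathrm{disc}_\gamma(\theta)=\sum_{j\ge1}2^{-j}|\mu_{\theta,\gamma}(\psi_j)-\mu_\theta(\psi_j)|,$$
$$\mathrm{pen}_\gamma(\theta)=\|\theta\|_{70}+\max_M|K_{g_\theta}|^{-1}+\mathrm{disc}_\gamma(\theta)\log|\gamma|.$$

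**Procedure 2.2.** Fix $0<c\le1/200$. Given $\gamma\neq1$, put $\Lambda=e^{[c\log|\gamma|]}$, where $[\cdot]$ is the integer part. Among the negatively curved critical points of $\Phi_\gamma|_{E_\Lambda}$, choose one, $\hat\theta$, whose penalty is within $1$ of the infimum. Put $\hat g(\gamma)=g_{\hat\theta}$. If there is no such point, or if $\gamma=1$, return a fixed element of $\mathcal G$.

The procedure does not use $T$, $\mathcal D$ or any bound on $g$. Its numerical constants have not been optimized.

**Theorem 2.3.** *For every $g\in\mathcal G$ there is a centred Gaussian tensor field $Z_g$ on $M$ such that, for every $0\le\alpha<1/2$,*
$$\sqrt T\,(\hat g(\gamma_T)-g)\to Z_g\quad\text{in distribution in } C^\alpha,\text{ as }T\to\infty. \tag{2.2}$$

The covariance is determined by (5.6).

Let $\lambda_j(g)$ be the Laplace eigenvalues. Let $\chi_g(\mathfrak c)$ be the integral of $r_+$ over the closed geodesic in $\mathfrak c$. Up to sign, the numbers $\chi_g(\mathfrak c)$ are the periodic sums of the potential of $\nu$, and so they determine its homology class.

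**Corollary 2.4.** *With $\hat g=\hat g(\gamma_T)$,*
$$\sup_{\mathfrak c}\Big|\frac{\ell_{\hat g}(\mathfrak c)}{\ell_g(\mathfrak c)}-1\Big|+\sup_{j\ge1}\Big|\frac{\lambda_j(\hat g)}{\lambda_j(g)}-1\Big|=O_P(T^{-1/2}),\qquad 
\sup_{\mathfrak c}\Big|\frac{\chi_{\hat g}(\mathfrak c)}{\chi_g(\mathfrak c)}-1\Big|=O_P(T^{-1/2+10c}).$$

The proofs are completed in Section 5. Until then $g=g_{\theta_0}\in\mathcal G$ is fixed, and so are numbers $s$ and $\rho$ with
$$1+\alpha<s<3/2,\qquad s+1/2<\rho<2.$$

## 3. Bounds for Integrals along Long Geodesics

The first lemma controls perturbations of a geodesic uniformly in its length.

**Lemma 3.1.** *There are $\epsilon_0,C>0$ such that the following holds whenever $d=d_g(x,y)\ge1$ and $h$ is a symmetric 2-tensor on $\tilde M$ with $\|h\|_{C^8}<\epsilon_0$.*

(i) *The $(g+h)$-geodesic from $x$ to $y$ is a normal graph over the $g$-geodesic, of $C^1$ size at most $C\|h\|_{C^8}$. The first three derivatives in $h\in C^8$ of $d_{g+h}(x,y)$ and $\log J_{g+h}(x,y)$ have norm at most $Cd$.*

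(ii) *The derivatives of orders $1,2,3$ of $d_g$ and $\log J_g$ in $(x,y)$ are bounded by $C$.*

(iii) *If $x$ and $y$ move by at most $R$, the integral of a function $\psi$ of the tangent direction along the $(g+h)$-geodesic changes by at most $C_R\|\psi\|_{C^1}$.*

Proof. Use Fermi coordinates $(t,Y)$ along the $g$-geodesic. On $|Y|\le1$ the coefficients of $g$ and their derivatives are bounded independently of $x,y$. A graph $Y(t)$ is a $(g+h)$-geodesic if and only if it solves an equation $Y''=F(t,Y,Y',h)$, where $F$ is a smooth function of $t,Y,Y'$ and the 1-jet of $h$ at $(t,Y)$.

The linearization at $Y=0$, $h=0$ is $Y''+KY$. Its Dirichlet Green function is bounded in modulus by $e^{-a|t-t'|}/2a$, so its inverse $C^0[0,d]\to C^2[0,d]$ is bounded uniformly in $d$. The implicit function theorem gives a solution $Y(h)$ with three uniformly bounded derivatives in $h$. It is the required geodesic, because $g+h$ is negatively curved. The speed $\lambda(t)$ and the curvature $K_h(t)$ along the graph then have three bounded derivatives in $h$, in the sup norm.

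On $[0,1]$ the Jacobi field depends smoothly on these coefficients. On $[1,d]$ we have
$$\partial_t\kappa=-\lambda(\kappa^2+K_h). \tag{3.1}$$
The linearization $\partial_t+2\kappa$ has a uniformly bounded inverse, since $\kappa\ge a$. So $\kappa$ also has three bounded derivatives in $h$. Now (i) follows from
$$d_{g+h}=\int_0^d\lambda\,dt,\qquad \log J_{g+h}=\log J|_{t=1}+\int_1^d\lambda\kappa\,dt. \tag{3.2}$$

Suppose that $h$ is supported within distance $1$ of $\{x,y\}$. Both inverses above remain uniformly bounded for the norms weighted by $e^{a\min(t,d-t)/2}$, and the same argument applies in those norms. The derivatives of the integrands in (3.2) then decay exponentially away from the ends, so $Cd$ improves to $C$. Moving $x$ and $y$ slightly is the same as pulling $g$ back by a diffeomorphism supported near them. This proves (ii).

Finally, in negative curvature two segments with $R$-close ends have, after a shift of parameter, tangent directions that approach each other exponentially away from the ends. This gives (iii). ∎

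For a function $B$ on $SM\times[0,\infty)$ and a function $k$ on $M$, put
$$I_Bk(x)=\int_{S_xM}\int_0^\infty B(v,t)\,k(\pi\phi_tv)\,dt\,dv.$$
We need such operators with weights no smoother than $r_\pm$.

**Lemma 3.2.** (i) *If $B=0$ for $t\ge3$, then $\|I_Bk\|_s\le C\|B\|_{C^\rho}\|k\|_{s-1}$.*

(ii) *Let $B=\chi(t-j)\psi(v)\psi'(\phi_tv)$, where $\chi\in C_c^\infty(-1,1)$ and $\psi,\psi'\in C^\rho$ are fixed and $j\ge2$. The kernel of $I_B$ has $C^\rho(M\times M)$ norm at most $C$. If $B$ is multiplied by $G(v,t)$, the bound becomes $Ce^{-aj}$.*

Proof. (i) Assume $\|B\|_{C^\rho}\le1$. The part of $B$ away from $t=0$ gives a $C^\rho$ kernel. For the rest we work in a chart. Geodesic and Euclidean polar coordinates differ by a diffeomorphism that is smooth up to $t=0$. So it suffices to treat
$$\iint B(x,\omega,t)\,k(x+te^{i\omega})\,dt\,d\omega$$
with $B\in C^\rho$ of compact support. Write $B=\chi_0(t)B(x,\omega,0)+B'$, where $\chi_0$ is a cutoff equal to $1$ near $0$. Choose $s'>s$ and $q>1/2$ with $s'+q<\rho$.

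Expand $B(x,\omega,0)=\sum_jB_j(x)e^{ij\omega}$. The first part of the operator is $\sum_jB_j\,R_jk$, where $R_j$ is, up to a reflection, convolution with $\chi_0(|z|)e^{ij\arg z}/|z|$. The Fourier transform of $e^{ij\arg z}/|z|$ has modulus $2\pi/|\xi|$ for every $j$. Convolving it with the transform of the cutoff gives $\|R_jk\|_s\le C\|k\|_{s-1}$, uniformly in $j$.

Since $C^\rho(\mathbb R^2\times S^1)\subset C^{s'}(\mathbb R^2;H^q(S^1))$, the sequence $((1+|j|)^qB_j)_j$ is bounded in $C^{s'}(\mathbb R^2;\ell^2)$. Pointwise pairing with it therefore maps $H^s(\mathbb R^2;\ell^2)$ to $H^s$. Thus
$$\Big\|\sum_jB_jR_jk\Big\|_s^2\le C\sum_j(1+|j|)^{-2q}\|R_jk\|_s^2\le C\|k\|_{s-1}^2 .$$

Next, $B'$ vanishes at $t=0$. For $\delta\le1$, the function $B'(x,\omega,\delta t)$ on $1/2\le t\le2$ has $C^\rho$ norm $O(1)$ and $C^{\rho-1}$ norm $O(\delta)$. Its $C^{s'}$ norm is therefore $O(\delta^{\rho-s'})$. The dyadic piece of the kernel $B'/|x-y|$ at $|x-y|\asymp\delta$ consequently has $C^{s'}$ norm $O(\delta^{\rho-2s'-1})$, and its support has area $O(\delta^2)$ in each variable. Schur's test, applied to this piece and to its second differences in $x$, bounds its $L^2\to H^s$ norm by $C\delta^{\rho+1-2s'}$. The exponent is positive, so the pieces can be summed.

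(ii) The kernel is the sum over $\gamma\in\Gamma$ of $B(v,d)/J$, evaluated at $(x,\gamma y)$. Here $v=-\nabla_xd$, $\phi_dv=\nabla_yd$ and $\kappa=\nabla_yd\cdot\nabla_y\log J$. By Lemma 3.1(ii), each term has local $C^\rho$ norm at most $C/J$, and $J$ varies by a bounded factor on balls of fixed radius. The sum of these norms is therefore at most
$$C\int_{|d(x,y')-j|\le C}\frac{d\,\mathrm{area}(y')}{J(x,y')}\le C.$$
By (1.5), the factor $G$ has local $C^\rho$ norm at most $C/J\le Ce^{-aj}$. ∎

The next lemma says that ergodic averaging gains half a derivative. For $\psi=1$ it follows from a theorem of Guillarmou [10]. Section 6 requires a nonsmooth $\psi$.

**Lemma 3.3.** *For $\psi\in C^\rho(SM)$ and smooth $k$ on $M$, $\ \mathrm{sd}(\psi k)\le C_\psi\|k\|_{-1/2}$.*

Proof. Take a smooth partition of unity $1=\chi_0(t)+\sum_{j\ge2}\chi(|t|-j)$. Insert it in $\int\mathrm{Cov}(\psi k,(\psi k')\circ\phi_t)\,dt$. Each term is the form of a symmetric operator. This operator is a combination of two operators $I_B$ and a rank-one operator with a $C^\rho$ kernel, which comes from the means.

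The first term maps $H^{s-1}\to H^s$ by Lemma 3.2(i). By symmetry and interpolation it maps $H^{-1/2}\to H^{1/2}$.

The $j$-th term maps $L^2\to H^{3/2}$, and hence $H^{-3/4}\to H^{3/4}$, with bounded norm. By Theorem 1.2 its norm from $H^3$ to $H^{-3}$ is $O(e^{-c_1j})$. Interpolation gives the summable bound $Ce^{-c_1j/15}$ from $H^{-1/2}$ to $H^{1/2}$. ∎

**Lemma 3.4.** *For $p\ge4$, $\beta\in(0,1)$ and $T\ge1$,*
$$\|S_T\psi-T\mu(\psi)\|_{L^p}\le C\big(T^{1/2}\,\mathrm{sd}(\psi)+T^{1/4}\|\psi\|_{C^\beta}\big)\le C'T^{1/2}\|\psi\|_{C^\beta}.$$

Proof. We use Gordin's martingale method. Assume $\mu(\psi)=0$, and let $\Psi$ be the integral of $\psi$ under the roof of the suspension. Then $\nu(\Psi)=0$. Write $\sigma$ for the shift and $\Sigma_N$ for its Birkhoff sums. Let $\mathcal L$ be the Ruelle-Perron-Frobenius operator of the normalized potential of $\nu$. By [4, Lemma 1.6] and the spectral gap of $\mathcal L$,
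$$\Psi=\Psi_0+\varphi\circ\sigma-\varphi,\qquad \mathcal L\Psi_0=0,$$
where $\Psi_0$ depends only on the nonnegative coordinates. Both $\|\varphi\|_\infty$ and a Hölder norm of $\Psi_0$ are $O(\|\psi\|_{C^\beta})$. Also $\nu(\Psi_0^2)$ equals $\mathrm{sd}^2(\psi)$ times the mean of the roof.

The $\Psi_0\circ\sigma^j$ are reverse martingale differences. The inequalities of Doob and Burkholder give
$$\Big\|\max_{j\le N}|\Sigma_j\Psi_0|\Big\|_{L^p}^2\le C\|\Sigma_N(\Psi_0^2)\|_{L^{p/2}}.$$
This argument is valid for every $p\ge2$. It shows in particular that Birkhoff sums of any centred Hölder function are $O(\sqrt N)$ in $L^p$, with a constant proportional to its Hölder norm. Applying that to $\Psi_0^2-\nu(\Psi_0^2)$ bounds the right side by
$$C\big(N\nu(\Psi_0^2)+\sqrt N\|\psi\|^2_{C^\beta}\big).$$
Finally, $|S_T\psi|\le\max_{j\le CT}|\Sigma_j\Psi_0|+C\|\psi\|_{C^\beta}$, and the base point of the suspension has a bounded density with respect to $\nu$. The second inequality of the lemma follows from Theorem 1.2. ∎

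## 4. Invertibility of the Limiting Hessian

For a direction $e=(\dot\tau,\dot u)$ put $f_e(v)=\frac12\partial_eg_\theta(v,v)$ at $\theta=\theta_0$. This function has modes $0,\pm2$ only. It equals $\dot u$ plus a smooth function depending linearly on $\dot\tau$. Since $\tau$ is a coordinate on Teichmüller space, whose cotangent space is $\mathcal Q$,
$$(\dot\tau,q)\mapsto\mathrm{Re}\langle (f_e)_2,q\rangle\quad\text{is a nondegenerate pairing of }\mathbb R^m\text{ with }\mathcal Q. \tag{4.1}$$

Put $D=H-XV$. With $f=f_e$ and $f'=f_{e'}$, define
$$(Ae,e')=\langle f,f'\rangle-\langle Vf,Vf'\rangle+\langle GDf,Df'\rangle+\mu(f)\mu(f'), \tag{4.2}$$
$$(\xi_T,e)=T^{-1}S_Tf-\mu(f).$$
Let $\Phi^0$ be the criterion (2.1) with $(o,\gamma o)$ replaced by $(x_0,x_T)$.

**Lemma 4.1.** *We have $\nabla\Phi^0(\theta_0)=-\xi_T$. For $T\ge1$,*
$$\|d^2\Phi^0(\theta_0)(e,e')-(Ae,e')\|_{L^2}\le CT^{-1/2}\|e\|_{C^2}\|e'\|_{C^2}.$$

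Proof. First consider the line $g+\epsilon h$, with $f=\frac12h(v,v)$. Expanding $\sqrt{\det(I+\epsilon h)}$ gives
$$\mathrm{area}=1+2\epsilon\mu(f)-\epsilon^2\|Vf\|^2+O(\epsilon^3).$$
In Fermi coordinates the speed of the graph $\epsilon Y$ is
$$1+\epsilon f+\tfrac12\epsilon^2\big(Y'^2-KY^2+2Y\,Hf+2Y'\,Vf-f^2\big)+O(\epsilon^3).$$
After an integration by parts, the second-order term of the length is minimized by $Y=-G_TDf$. Hence
$$d_{g+\epsilon h}(x_0,x_T)=T+\epsilon S_Tf-\tfrac12\epsilon^2\int_0^T(f^2+Df\cdot G_TDf)\,dt+o(\epsilon^2).$$
This gives the gradient. The second derivative of the criterion along the line is
$$-\|Vf\|^2+T^{-1}\int_0^T(f^2+Df\cdot G_TDf)\,dt+(T^{-1}S_Tf)^2.$$
Polarize, replace $G_T$ by $G$ using (1.6), and apply Lemma 3.4, recalling that $G:C^1\to C^\beta$.

In the coordinates $\theta$ there is one more term, namely the gradient evaluated on $\partial_e\partial_{e'}g_\theta$. It is a centred ergodic average, and Lemma 3.4 applies to it too. ∎

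The form (4.2) contains terms of both signs. We prove that it has no kernel by attaching a flow-invariant distribution to each direction.

**Lemma 4.2.** *If $e\in\mathbb H^1$ and $(Ae,e')=0$ for all smooth $e'$, then $e=0$.*

Proof. Let $f=f_e$. Taking $e'=(0,1)$ gives $\mu(f)=0$. The function $Y=-GDf$ lies in $L^2$ and has only odd modes. Put $z=\sum_kY_k/(ik)$, so that $Vz=Y$. The relations (1.2) give
$$(1+V^2)X=(H+VX)V,\qquad X(1+V^2)=-VD,\qquad DX=-(X^2+K)V.$$
Define the real distribution
$$w=(1+V^2)(f+Xz).$$
The first identity and (4.2) show that $(Ae,e')=\langle w,f_{e'}\rangle$. The other two show that
$$Xw=-V\big(Df-(X^2+K)Y\big)=0.$$

The directions $e'=(0,u')$ give $w_0=0$. Mode $1$ of the equation $Xw=0$ then says that $w_2\in\mathcal Q$. The directions $e'=(\dot\tau',0)$ and (4.1) give $w_2=0$.

Call a sequence of smooth modes $q_2,q_4,\dots$ a *chain* if $\eta_-q_2=0$ and $\eta_-q_{k+2}=-\eta_+q_k$. Below, $N$ is even and sums run over even $k$ with $2\le k\le N$. For any chain, telescoping and (1.3) give
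$$\sum_k\langle (Xz)_k,q_k\rangle=-\langle z_{N+1},\eta_+q_N\rangle,\qquad 
\|\eta_+q_N\|^2=\sum_k\tfrac k2\langle|K|q_k,q_k\rangle. \tag{4.3}$$

By ellipticity and induction, the modes $w_2,w_4,\dots$ are smooth, and so they form a chain. For $k\ge4$ we have $(Xz)_k=-w_k/(k^2-1)$. Put $U_N=\sum_k\|w_k\|^2/(k^2-1)$. Since $w_2=0$, (4.3) yields
$$U_N=\langle z_{N+1},\eta_+w_N\rangle\le\frac{\|Y_{N+1}\|}{N+1}\,(CN^3U_N)^{1/2}.$$
Thus $U_N\le CN\|Y_{N+1}\|^2$. The right side tends to zero along a subsequence, because $\sum_k\|Y_k\|^2<\infty$. Since $U_N$ is nondecreasing, it vanishes identically. Therefore
$$(Xz)_2=-f_2,\qquad (Xz)_k=0\quad(k\ge4). \tag{4.4}$$

Now let $q\in\mathcal Q$. We extend it to a chain with $q_2=q$ by the Beurling transform of [20]. By (1.3), the self-adjoint elliptic operator $\eta_-\eta_+$ is invertible in mode $k+1$. Solve $\eta_-\eta_+\zeta=-\eta_+q_k$ and set $q_{k+2}=\eta_+\zeta$. Then
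$$\|q_{k+2}\|^2=-\langle\eta_-\zeta,q_k\rangle\le\|q_{k+2}\|\,\|q_k\|.$$
So $\|q_k\|\le\|q\|$ for all $k$, and (4.3) gives $\|\eta_+q_N\|\le CN\|q\|$. By (4.3) and (4.4),
$$|\langle f_2,q\rangle|=|\langle z_{N+1},\eta_+q_N\rangle|\le C\|Y_{N+1}\|\,\|q\|\to0.$$
Hence $\dot\tau=0$ by (4.1). Then $f=\dot u$ and $Vf=0$, so $0=(Ae,e)\ge\|\dot u\|^2$. ∎

Let $A_\Lambda$ be the restriction of $P_\Lambda A$ to $E_\Lambda$. The main result of this section is the following.

**Theorem 4.3.** *The operator $A$ is an isomorphism $\mathbb H^s\to\mathbb H^{s-1}$ and $\mathbb H^{1-s}\to\mathbb H^{-s}$. For all large $\Lambda$ and all $\varphi\in E_\Lambda$,*
$$\|A_\Lambda^{-1}\varphi\|_s\le C\|\varphi\|_{s-1},\qquad\|A_\Lambda^{-1}\varphi\|_{1-s}\le C\|\varphi\|_{-s}. \tag{4.5}$$
*For each $\varphi\in\mathbb H^{-s}$, $\ A_\Lambda^{-1}P_\Lambda\varphi\to A^{-1}\varphi$ in $\mathbb H^{1-s}$.*

Proof. For a function $u$ on $M$ we have $Du=Hu=\nabla u\cdot v^\perp$. Hence $\langle GHu,Hu'\rangle=\int_M N\nabla u\cdot\nabla u'$, where for a vector field $W$
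$$NW(x)=\frac1\pi\int_{S_xM}\int_0^\infty G(v,t)\,\big(W\cdot(\phi_tv)^\perp\big)\,v^\perp\,dt\,dv.$$
The components of $N$ are sums of operators covered by Lemma 3.2, so $N:H^{s-1}\to H^s$ is bounded. The same lemma, with $k=1$, shows that $\int_{S_xM}(GDf)\,v^\perp dv\in H^s$ for smooth $f$. Thus $A:\mathbb H^s\to\mathbb H^{s-1}$ is bounded. Its blocks involving $\dot\tau$ have finite rank, and its terms not involving $G$ are compact.

Split $N$ by the partition of unity in Lemma 3.3. The terms $j\ge2$ add up to a $C^\rho$ kernel, which gives a compact operator $H^{s-1}\to H^s$. In the first term replace $G$ by a smooth function $G'$ that is close to it in $C^\rho(SM\times[0,3])$. This is possible because Theorem 1.1 also holds with a larger exponent. By Lemma 3.2(i), the error has arbitrarily small operator norm.

The resulting operator $N'$ has a smooth weight, so it is pseudodifferential of order $-1$, as in [22]. Since $\mathrm{Re}\int_0^\infty e^{itr}dt=\pi\delta(r)$, the principal symbol of $\nabla^*N'\nabla$ has real part
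$$\int_{S_xM}G'(v,0)\,(\xi\cdot v^\perp)^2\,\delta(\xi\cdot v)\,dv\ \ge\ (\min b)\,|\xi|.$$
This lower bound does not depend on the approximation $G'$, once it is close enough. Passing to the pairing $(\cdot,\cdot)$ only multiplies the symbol by a fixed positive function. Gårding's inequality therefore gives, on $\mathbb H^0$,
$$\Omega^{s-1}A\,\Omega^{-s}=A'+A'',\qquad (A'e,e)\ge c_2\|e\|_0^2,$$
with $c_2>0$, $A'$ bounded and $A''$ compact. So $A$ is Fredholm of index zero. By Lemma 4.2 it is invertible.

Suppose that the first bound in (4.5) fails. Then there are unit vectors $e_i\in E_{\Lambda_i}$, with $\Lambda_i\to\infty$, such that $P_{\Lambda_i}(A'+A'')e_i\to0$. Any weak limit lies in the kernel of $A'+A''$, so $e_i\to0$ weakly. Hence $A''e_i\to0$, and then $(A'e_i,e_i)\to0$, a contradiction.

The statements for $\mathbb H^{1-s}$ follow by duality, as $A$ is symmetric. Finally, the operators $A_\Lambda^{-1}P_\Lambda A$ are uniformly bounded on $\mathbb H^{1-s}$ and fix $E_\Lambda$. They therefore converge strongly to the identity. ∎

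## 5. Asymptotic Normality of the Estimator

**Proof of Theorem 2.3.**

The pair $(o,\gamma_To)$ is within a bounded distance of $(x_0,x_T)$, so $C^{-1}T\le|\gamma_T|\le CT$ for large $T$. Given $T$, the cutoff $\Lambda$ thus has a bounded number of possible values, all of order $T^c$. We first treat a deterministic $\Lambda\asymp T^c$.

*Step 1: expansion.* Let $\theta_\Lambda=P_\Lambda\theta_0$. Since $\theta_0$ is smooth, $\|\theta_\Lambda-\theta_0\|_{70}=O(T^{-1})$.

An orthonormal eigenbasis $(e_i)$ of $\mathbb H^{10}$ satisfies $\sum_i\|e_i\|_{C^2}^2<\infty$, by Sobolev's inequality and Weyl's law. Summing the squares of the bounds in Lemmas 3.4 and 4.1 over this basis gives
$$\|\xi_T\|_{-10}+\|d^2\Phi^0(\theta_0)-A\|_{\mathbb H^{10}\to\mathbb H^{-10}}=O_P(T^{-1/2}).$$
Since $H^{10}\subset C^8$, Lemma 3.1(i) bounds the third derivative of $\Phi^0$ on a fixed $\mathbb H^{10}$ neighbourhood of $\theta_0$. On that neighbourhood, the first variation formula and Lemma 3.1(iii) give $\|\nabla\Phi_{\gamma_T}-\nabla\Phi^0\|_{-10}\le C/T$.

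Thus, for $\delta\in E_\Lambda$ with $\|\delta\|_{10}$ small,
$$P_\Lambda\nabla\Phi_{\gamma_T}(\theta_\Lambda+\delta)=A_\Lambda\delta-P_\Lambda\xi_T+R(\delta),\qquad \|R(\delta)\|_{-10}\le C\|\delta\|_{10}^2+O_P(T^{-1}). \tag{5.1}$$
The $O_P$ term does not depend on $\delta$. We shall also use the following consequence of (4.5):
$$\|A_\Lambda^{-1}\varphi\|_s\le C\Lambda^{11}\|\varphi\|_{-10}\le CT^{0.055}\|\varphi\|_{-10},\qquad\varphi\in E_\Lambda. \tag{5.2}$$

*Step 2: existence of a good critical point.* On the ball $\|\delta\|_0\le T^{-0.4}$ in $E_\Lambda$ we have $\|\delta\|_{10}=O(T^{-0.35})$ and $\|\delta\|_{70}=O(T^{-0.05})$. By (5.1) and (5.2), the continuous map
$$\delta\mapsto A_\Lambda^{-1}(P_\Lambda\xi_T-R(\delta))$$
has values of norm $O_P(T^{-0.445})$ on this ball. With probability tending to one, Brouwer's theorem gives a fixed point, and hence a negatively curved critical point $\theta^*$.

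Lemmas 3.1(iii) and 3.4 give $\mathrm{disc}_{\gamma_T}(\theta_0)=O_P(T^{-1/2})$. Lemma 3.1(i) then gives $\mathrm{disc}_{\gamma_T}(\theta^*)=O_P(T^{-0.35})$. So there is a constant $C_0$ such that, with probability tending to one, $\gamma=\gamma_T$ satisfies
$$\mathrm{pen}_\gamma(\hat\theta)\le C_0,\qquad \mathrm{pen}_\gamma(\theta_0)\le C_0. \tag{5.3}$$

*Step 3: consistency.* We claim that $\|\hat\theta-\theta_0\|_{10}\to0$ in probability. It suffices to prove convergence for deterministic sequences $\gamma_i$, $\hat\theta=\theta_i$ that satisfy (5.3), with $|\gamma_i|\to\infty$ and $\mathrm{area}(g_{\theta_i})=1$.

Passing to a subsequence, $\theta_i\to\theta_\infty$ in $\mathbb H^{69}$. Write $g_i$ and $g_\infty$ for the metrics. Then $g_\infty$ has area one and negative curvature. Moreover $\mu_{\theta_i,\gamma_i}\to\mu_{\theta_\infty}$ and $\mu_{\theta_0,\gamma_i}\to\mu$ weakly.

Fix a primitive class $\mathfrak c$, with closed $g_i$-geodesic $\mathfrak c_i$. These curves converge in $C^1$ to $\mathfrak c_\infty$. Let $F_i(v)$ count the transversal crossings of $\mathfrak c_i$ by the $g_i$-geodesic of length one with direction $v$. The $F_i$ are uniformly bounded. For almost every $v$, $F_i(v_i)\to F_\infty(v)$ whenever $v_i\to v$. Crofton's formula gives $\mu_{\theta_\infty}(F_\infty)=\frac2\pi\ell_{g_\infty}(\mathfrak c)$. Hence the number of lifts of $\mathfrak c_i$ that separate $o$ from $\gamma_io$ is
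$$d_{g_i}(o,\gamma_io)\,\big(\tfrac2\pi\ell_{g_\infty}(\mathfrak c)+o(1)\big).$$
The corresponding number for $g$ is $d_g(o,\gamma_io)(\frac2\pi\ell_g(\mathfrak c)+o(1))$.

Corresponding lifts for the two metrics are joined by a homotopy of bounded size. They can separate $o$ and $\gamma_io$ differently only if they pass within a bounded distance of one of these points. So the two counts differ by $O(1)$.

It follows that $\ell_{g_\infty}(\mathfrak c)/\ell_g(\mathfrak c)$ does not depend on $\mathfrak c$. Theorem 1.3, the equality of the areas, and the uniqueness in Lemma 2.1 give $\theta_\infty=\theta_0$.

*Step 4: removal of the remainder.* We use interpolation against a high norm, as in [12]. Put $\delta=\hat\theta-\theta_\Lambda$ and $\epsilon=\|A_\Lambda\delta\|_{-10}$. By (5.1),
$$\epsilon\le C\|\delta\|_{10}^2+O_P(T^{-1/2})=o_P(1).$$
For large $L\le\Lambda$ we have $A_LP_L\delta=P_LA_\Lambda\delta-P_LA(1-P_L)\delta$. So (4.5) gives
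$$\|P_L\delta\|_s\le C\big(L^{9+s}\epsilon+L^{s-70}\|\delta\|_{70}\big),$$
and hence
$$\|\delta\|_{10}\le C\big(L^{19}\epsilon+L^{-60}\|\delta\|_{70}\big).$$
For $L>\Lambda$ the last inequality follows directly from (4.5). If $\epsilon=0$ then $\delta=0$. Otherwise take $L=\epsilon^{-1/80}$ and use (5.3). We obtain
$$\|\delta\|_{10}\le C\|\delta\|_{10}^{3/2}+O_P(T^{-3/8}).$$
By Step 3, $\|\delta\|_{10}=O_P(T^{-3/8})$. Now (5.1) and (5.2) give $\|A_\Lambda^{-1}R(\delta)\|_s=o_P(T^{-1/2})$. Since $H^s\subset C^{s-1}$,
$$\sqrt T(\hat\theta-\theta_0)=Z_T+o_P(1)\ \text{ in }\mathbb R^m\oplus C^{s-1},\qquad Z_T:=\sqrt T\,A_\Lambda^{-1}P_\Lambda\xi_T. \tag{5.4}$$

*Step 5: the limit.* For $e\in E_\Lambda$, Lemma 3.3 gives $\mathrm{sd}(f_e)\le C\|e\|_{-1/2}$. Also $\|e\|_{C^1}\le C\Lambda^4\|e\|_{-1/2}$. Since $T^{-1/4}\Lambda^4\to0$, Lemma 3.4 yields
$$\|\sqrt T(\xi_T,e)\|_{L^p}\le C_p\|e\|_{-1/2}\le C_p\|e\|_{1-s}. \tag{5.5}$$

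For $\varphi\in\mathbb H^{-s}$ put $e_\Lambda=A_\Lambda^{-1}P_\Lambda\varphi$. Then $(Z_T,\varphi)=\sqrt T(\xi_T,e_\Lambda)$. By (4.5) and (5.5), its $L^p$ norm is at most $C_p\|\varphi\|_{-s}$.

Point evaluations are bounded in $H^{-s}$, and the difference of the evaluations at $x$ and $y$ has norm $O(d(x,y)^{s-1})$. Since $p$ is arbitrary and $\alpha<s-1$, Kolmogorov's criterion shows that $Z_T$ is tight in $\mathbb R^m\oplus C^\alpha$.

For fixed large $L$, the variable $\sqrt T(\xi_T,e_L)$ is asymptotically normal by Theorem 1.2. By (5.5) and Theorem 4.3,
$$\lim_{L\to\infty}\limsup_{T\to\infty}\|\sqrt T(\xi_T,e_\Lambda-e_L)\|_{L^4}=0.$$
Therefore $Z_T$ converges in distribution to a centred Gaussian element $Z$ with
$$\mathrm{Var}\,(Z,\varphi)=\mathrm{sd}^2(f_{A^{-1}\varphi}). \tag{5.6}$$
Here $e\mapsto\mathrm{sd}(f_e)$ is extended by continuity to $\mathbb H^{-1/2}$.

The same approximation shows that the values of $(Z_T,\varphi)$ for two cutoffs of order $T^c$ differ by $o_P(1)$. By tightness, the two versions of $Z_T$ differ by $o_P(1)$ in norm. So the conclusion holds for the random cutoff of Procedure 2.2.

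Finally, $\theta\mapsto g_\theta$ is smooth from $\mathbb R^m\oplus C^\alpha$ to $C^\alpha$. Thus (5.4) gives (2.2), with $Z_g=\partial_Zg_\theta|_{\theta=\theta_0}$. ∎

**Proof of Corollary 2.4.** By (2.2), $(1-\epsilon)g\le\hat g\le(1+\epsilon)g$ with $\epsilon=O_P(T^{-1/2})$. This controls all lengths and, by the min-max principle, all eigenvalues.

Next, $\|\hat\theta-\theta_\Lambda\|_{10}\le\Lambda^{10}\|\hat\theta-\theta_\Lambda\|_0$, so $\|\hat g-g\|_{C^8}=O_P(T^{10c-1/2})$. If $\gamma$ represents $\mathfrak c$, then $\chi_g(\mathfrak c)=\lim_kk^{-1}\log J_g(o,\gamma^ko)$, and likewise for $\hat g$. Lemma 3.1(i) therefore gives
$$|\chi_{\hat g}(\mathfrak c)-\chi_g(\mathfrak c)|\le C\ell_g(\mathfrak c)\|\hat g-g\|_{C^8}.$$
Since $\chi_g\ge a\ell_g$, the second assertion follows. ∎

## 6. Remark on the Optimality of the Rate

A constant estimator is exact at one metric, so a lower bound must allow exceptions. The space $\mathcal G$ is a $G_\delta$ subset of a Fréchet space, hence a Baire space. We show that the exceptions form a meagre set.

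**Theorem 6.1.** *Let $\tilde g$ be any map from $\Gamma$ to the smooth metrics on $M$. Each of the following properties holds only for a meagre set of $g\in\mathcal G$.*

(i) *$\ell_{\tilde g(\gamma_T)}(\mathfrak c)-\ell_g(\mathfrak c)=O_P(\omega_TT^{-1/2})$, for a given class $\mathfrak c$ and a given function $\omega_T\downarrow0$.*

(ii) *$\|\tilde g(\gamma_T)-g\|_{C^\alpha}=O_P(T^{-1/2})$, for a given $\alpha>1/2$.*

For the proof, let $T$ be exponential with mean $n$, independent of the geodesic. Let $Q_{n,g}$ be the resulting law of $(x_0,x_T)$, a pair which determines $\gamma_T$. Its density on $\mathcal D\times\tilde M$, with respect to the $g$-area in each variable, is
$$\frac{e^{-d_g(x,y)/n}}{2\pi n\,J_g(x,y)}. \tag{6.1}$$

**Lemma 6.2.** *Let $u$ be smooth with mean zero, and let $g_\epsilon$ be $e^{2\epsilon u}g$ rescaled to area one. With $\epsilon=n^{-1/2}$, the Kullback-Leibler divergence satisfies*
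$$\limsup_{n\to\infty}\mathrm{KL}(Q_{n,g}\,\|\,Q_{n,g_\epsilon})\le C\|u\|_{3/2}^2,$$
*where $C$ does not depend on $u$.*

Proof. Let $l(\epsilon)$ be the log-density with respect to a fixed measure. Its first three derivatives are $O_u(1+T)$. For $T\ge1$ this is Lemma 3.1(i). For $T\le1$ it follows from smooth dependence in polar coordinates. We may therefore differentiate under the integral at $\epsilon=0$, obtaining $El'=0$ and $El''=-E\,l'^2$. Hence
$$\mathrm{KL}=\tfrac12\epsilon^2E\,l'^2+O_u(n\epsilon^3).$$
By (6.1), $l'=-\partial_\epsilon\log J+O_u(1+T/n)$.

To compute the last derivative, note that to first order the speed changes by $u$ and the geodesic moves by $-G_THu$. The curvature along it thus changes by $-\Delta u-2Ku-(HK)G_THu$. Differentiating (3.1) gives
$$\partial_t\dot\kappa+2\kappa\dot\kappa=q,\qquad q=\Delta u+(K-\kappa^2)u+(HK)G_THu,$$
where $\dot\kappa=\partial_\epsilon\kappa=O_u(1)$. By (1.4),
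$$\partial_t(b\dot\kappa)=-\dot\kappa+bq+2b(r_+-\kappa)\dot\kappa.$$
The last term is $O_u(e^{-at})$, so $\int_1^T\dot\kappa\,dt=\int_1^Tbq\,dt+O_u(1)$. From (3.2) and (1.6) we get $\partial_\epsilon\log J=S_T\psi_u+O_u(1)$, where
$$\psi_u=b\,\Delta u+\big(r_++b(K-r_+^2)\big)u+b\,(HK)\,GHu.$$
Since $El'=0$ for all $n$, we have $\mu(\psi_u)=0$. The divergence therefore tends to $\frac12\mathrm{sd}^2(\psi_u)$.

By Lemma 3.3, the first two terms of $\psi_u$ have $\mathrm{sd}$ at most $C\|u\|_{3/2}$. The third term has $L^2$ norm at most $C\|u\|_1$ and $C^\beta$ norm at most $C\|u\|_4$. Its covariance at lag $t$, as a bilinear form in $u$, is thus $O(1)$ on $H^1$ and $O(e^{-c_1|t|})$ on $H^4$. By interpolation it is $O(e^{-c_1|t|/6})$ on $H^{3/2}$, which is integrable in $t$. ∎

**Proof of Theorem 6.1.** Define the pseudometric
$$\mathrm{dist}_n(g',g)=\begin{cases}\sqrt n\,|\ell_{g'}(\mathfrak c)-\ell_g(\mathfrak c)|/\omega_{\sqrt n}&\text{in case (i)},\\[2pt] \sqrt n\,\|g'-g\|_{C^\alpha}&\text{in case (ii)}.\end{cases}$$
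If the property holds at $g$, then for some integer $R$ the metric $g$ belongs to
$$\mathcal C_R=\{g\in\mathcal G:\ Q_{n,g}(\mathrm{dist}_n(\tilde g,g)>R)\le1/4\ \text{ for all }n\ge R\}.$$
By (6.1) and Fatou's lemma, $\mathcal C_R$ is closed. It remains to show that it has no interior point.

Suppose that $g$ is one. Choose a smooth $u$ of mean zero for which the bound in Lemma 6.2 is at most $1/8$. In case (i), require also that $u$ has nonzero integral over the closed geodesic in $\mathfrak c$. In case (ii), require $\|ug\|_{C^\alpha}>R$. This is possible because $H^{3/2}(M)$ does not embed in $C^\alpha$ for $\alpha>1/2$.

In both cases, for large $n$ and $\epsilon=n^{-1/2}$, we have $g_\epsilon\in\mathcal C_R$ and $\mathrm{dist}_n(g_\epsilon,g)>2R$. The event $\{\mathrm{dist}_n(\tilde g,g)\le R\}$ then has probability at least $3/4$ under $Q_{n,g}$ and at most $1/4$ under $Q_{n,g_\epsilon}$. But Pinsker's inequality bounds the total variation distance by $1/4+o(1)$, a contradiction. ∎

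Theorems 2.3 and 6.1 leave the endpoint $\alpha=1/2$ undecided. We also do not claim that the covariance (5.6) is the smallest possible, or that the convergence in (2.2) is uniform in $g$.
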